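# Oblivious Memory-Based Learning: Between the Covering Number and the Quantization Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-based learning system is *oblivious* if the locations activated by each input are fixed, possibly at random, before any data are seen. Hashed tables are oblivious, while tables built by clustering are not. Lin and Vitter showed that clustering lowers the memory needed for Lipschitz functions from the covering number $N$ of the input space to the quantization number $Q$ of the input distribution. We determine how much of this saving is available to an oblivious system that activates $r$ locations per input. For fixed dimension and fixed $r$, and for $Q\ge N^{\Omega(1)}$, the optimal memory size is

$$\Theta\!\left(Q^{1-1/r}N^{1/r}\right).$$

It is attained by a hierarchy of $r$ hashed grids in which each location is written once. The lower bound holds for all randomized encoders, and for nonlinear as well as additive decoders. We also treat growing $r$ and high-dimensional inputs, and we derive a lower bound for randomized nonadaptive predecessor search.

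**Keywords:** Memory-based learning, quantization number, multi-resolution hashing, receptive fields, cell-probe lower bounds.

## 1 MOTIVATION

Lin and Vitter [11] compare three ways of storing a smooth function in a table. Covering uses one location for each of the $N$ small cells of the input space. Hashing pays only for the cells that can occur. Clustering pays only for $Q$ centers that are close to the input *on average*. They introduce clustering with the observation that hashing benefits from a sparse distribution but not from a skewed one. A distribution may give positive mass to every cell and still have $Q\ll N$.

Clustering, however, makes the addressing depend on the data. The CMAC of Albus [1], which motivated their model, fixes its addressing in advance and trains only the memory contents. So do the hierarchies of Moody [14] and the multi-resolution hash encodings of Müller, Evans, Schied, and Keller [15]. In these systems an input activates several locations, and their number $r$ is called the *order*. This raises three questions:

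1. Can an encoder that is fixed in advance take advantage of skewness?
2. If so, what is the least memory size for a given order?
3. Is a hierarchy of resolutions the best design, or can some other arrangement of receptive fields do better?

We show that the least size is $\Theta(Q^{1-1/r}N^{1/r})$. At order one, no random encoder improves on covering by more than a constant factor. At order two, the size is the geometric mean of $N$ and $Q$. To come within polylogarithmic factors of $Q$, the order must be about $\log N/\log\log N$. For each fixed order, the optimum is reached by combining the hashing subroutine of [11, Section 4.2] with the coarse-to-fine training that is suggested, without analysis, in [11, Section 6.2].

The closest earlier upper bound is due to Indyk and Price [8]. They hash logarithmically many nested grids in the plane, and recover a $Q$-sparse approximation of a measure from $O(Q\log(N/Q))$ linear measurements. We use their idea of keeping, at each level, the cells near the centers. To obtain the exponent $1/r$ we must spend only one probe per level, so finer levels have to repair the collisions of coarser ones. Müller et al. [15] argue informally that such repair takes place. Collisions in their architecture are studied by Dai and Fan [4] and by Nguyen and Fridovich-Keil [16]. We know of no earlier comparison of this architecture with the quantization number or with arbitrary encoders.

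The closest lower bounds concern data structures. Larsen et al. [10] show that a *deterministic* nonadaptive dictionary for $Q$ keys out of $N$ needs about $\log(N/Q)/\log(s/Q)$ probes into $s$ words. The underlying cell-sampling method goes back to Siegel [20]. Such bounds fail for random encoders, since two hashed probes into $O(Q)$ locations can store values for $Q$ points (Czech, Havas, and Majewski [3]; Pagh and Rodler [17]). Our obstruction is different: the encoder does not know the *scale* of the clusters. Liu, Pan, and Yin [12] prove randomized lower bounds for nearest-neighbor search with limited adaptivity, but they treat polynomial space as a whole and do not determine the exponent of the size.

Our proof borrows the device of publishing a random sample of locations from the probe elimination of Pătraşcu and Thorup [18]. We run the elimination from fine scales to coarse ones and keep the query distribution exactly uniform throughout. This is what gives the size to within a constant factor.

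Section 2 defines the model, and Section 3 describes the decoders that the lower bound covers. Section 4 gives two learning algorithms. Section 5 proves the lower bound and states the main theorem. Sections 6 and 7 treat high dimensions and predecessor search, and Section 8 lists what remains open.

## 2 A MODEL OF OBLIVIOUS MEMORY

The input space $X$ and the output space $Y$ are the Euclidean unit balls of $\Re^k$ and $\Re^\ell$. A *target* is a 1-Lipschitz function $f:X\to Y$. For a probability measure $P$ on $X$, the error of a hypothesis $g$ is

$$\mathbf{er}_P(g)=\int |f(x)-g(x)|\,dP(x).$$

Fix $0<\epsilon<1$ and put $N=\epsilon^{-k}$. The covering number of $X$ at radius $\epsilon$ lies between $N$ and $3^kN$. The *quantization number* of $P$ (Lin and Vitter [11]) is the least size of a set $\mathcal U\subset X$ such that $\int d(x,\mathcal U)\,dP(x)\le\epsilon$. Throughout, $Q$ is an integer with $2\le Q\le N$.

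### 2.1 OBLIVIOUS SYSTEMS

**Definition 1** A *system* of size $s$ and order $r$ consists of an encoder $\gamma$ and a decoder $\beta$. The encoder assigns to each input $x$ a nonempty set $\gamma(x)$ of at most $r$ of the $s$ memory locations. With memory contents $\mathcal Z$, the output is

$$g_{\mathcal Z}(x)=\beta\bigl(x,\mathcal Z|_{\gamma(x)}\bigr).$$

The system is *additive* if each location holds a vector in $\Re^\ell$ and $g_{\mathcal Z}(x)=\sum_{a\in\gamma(x)}\mathcal Z(a)$. An *oblivious system* is a random pair $(\gamma,\beta)$ whose distribution depends on neither $P$ nor $f$.

The set of inputs that activate a location is its *receptive field*. We place no restriction on its shape.

### 2.2 THE PROBLEM

**Definition 2** Let $C\ge1$. An oblivious system is *$C$-adequate* if, for every target $f$ and every $P$ with quantization number at most $Q$,

$$\mathbf E\Bigl[\inf_{\mathcal Z}\mathbf{er}_P(g_{\mathcal Z})\Bigr]\le C\epsilon .$$

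The expectation is over the choice of the system.

We seek the least size of an adequate system of order $r$. In this normalization, the optimal-clustering algorithm of [11] achieves error $4\epsilon$ with $Q$ locations, so $C=4$ is the natural benchmark. An additive system that achieves error $C\epsilon$ with probability $1-\epsilon$ is $(C+1)$-adequate, since zero contents give error at most 1.

The order of quantifiers is that of probabilistic dimension complexity (Kamath, Montasser, and Srebro [9]). The contents may depend on $P$ and $f$ in any way, so our lower bounds apply regardless of sample size and training time.

## 3 THE CAPACITY OF DECODERS

A lower bound needs some limit on what one location can hold. For lower bounds it suffices to take $\ell=1$. We set $\mathrm{sign}(0)=1$.

**Definition 3** A system has *capacity* $w\ge1$ if, for every set $W$ of locations, the functions $\mathrm{sign}(g_{\mathcal Z})$ restricted to $\{x:\gamma(x)\subseteq W\}$ form a class of VC dimension at most $w|W|$.

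The following decoders are covered.

- Additive systems have capacity 1, since the restricted outputs form a vector space of dimension at most $|W|$. This remains true with interpolation weights that depend on $x$.
- Systems with $w$-bit locations have capacity $w$, whatever the decoder.
- Suppose each location holds a bounded number of reals, and weighted sums of the activated contents are fed to a ReLU network of fixed size with trainable weights, as in [15]. The restricted class has $O(|W|)$ parameters and is defined by $O(1)$ polynomial inequalities of bounded degree. Its VC dimension is therefore $O(|W|)$ (Goldberg and Jerrum [7]), and the capacity is constant.

**Lemma 1** *Consider a system of capacity $w$ and $y$ distinct inputs that activate only locations in $W$. Give these inputs independent uniform signs. Then the expected minimum, over $\mathcal Z$, of the number of signs that $g_{\mathcal Z}$ gets wrong is at least $y/4-10w|W|$.*

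*Proof:* Let $d=w|W|$. There is nothing to prove unless $y>40d>0$. By Sauer's lemma [19], at most $(ey/d)^d$ sign vectors are realizable. The expected maximum inner product of a uniform sign vector with $M$ fixed sign vectors is at most $\sqrt{2y\ln M}$ (Massart [13]). Here this is at most

$$y\sqrt{2\ln(40e)/40}<y/2 .$$

Thus the best realizable vector has at least $y/4$ wrong entries in expectation. □

## 4 LEARNING BY MULTI-RESOLUTION HASHING

### 4.1 THE ENCODER

Let

$$b=\max\bigl\{2,\lceil (N/Q)^{1/(kr)}\rceil\bigr\},\qquad R_j=Q^{-1/k}b^{-j}\quad(0\le j\le r).$$

Then $R_r\le\epsilon$ and $b^k\le2^k(N/Q)^{1/r}$. For $1\le j\le r$, level $j$ is a grid of half-open cubes of diameter $R_j$. Each grid refines the previous one, and we consider only cubes that meet $X$.

A ball of radius $z$ meets at most $(5(z+R_j)/R_j)^k$ cubes of level $j$. Indeed, these cubes lie in a ball of volume at most $(2\pi e/k)^{k/2}(z+R_j)^k$, and each has volume $(R_j/\sqrt k)^k$.

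Each level has its own table of $t\ge Q(10b)^k$ locations. Level 1 has at most $(10/R_1)^k\le t$ cubes, and we give them distinct locations. Each level $j\ge2$ uses an independent universal hash function (Carter and Wegman [2]), so two distinct cubes collide with probability at most $1/t$. An input activates the location of its cube at every level. The system is additive, with order $r$ and size $s=rt$.

We write $g_j(x)$ for the sum of the contents activated by $x$ at levels $1,\dots,j$, with $g_0=0$. Since the grids are nested, $g_{j-1}$ is constant on each cube of level $j$. Put

$$\Delta_j(x)=|f(x)-g_j(x)|,\qquad E_j(x)=\mathbf E[\Delta_j(x)].$$

For the analysis, fix a set $\mathcal U$ of at most $Q$ points such that $\rho(x)=d(x,\mathcal U)$ has mean at most $\epsilon$ under $P$. The algorithms never compute $\mathcal U$. The number $J_j(z)$ of level-$j$ cubes within distance $z$ of $\mathcal U$ satisfies

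$$J_j(z)\le Q\left(\frac{5(z+R_j)}{R_j}\right)^k.\tag{1}$$

### 4.2 WRITING EACH LOCATION ONCE

**Algorithm *MW*** (multi-resolution hashing, written once):

1. Let $\alpha=2^{-r-3}$, $t=Q(10b/\alpha)^k$, and $m=\lceil t/(\alpha\epsilon)\rceil$. Initially all locations are unwritten and hold zero.
2. For $j=1,\dots,r$, draw $m$ fresh examples. For each example $(x,f(x))$ in turn, if the level-$j$ location of $x$ is unwritten, write $f(x)-g_{j-1}(x)$ into it.

**Theorem 1** *For every target and every $P$ with quantization number at most $Q$, Algorithm MW has expected error at most $4\epsilon$. For fixed $k$ and $r$, it uses $s=O(Q^{1-1/r}N^{1/r})$ locations and $O(s/\epsilon)$ examples.*

*Proof:* Let $\psi_j(x)=\max\{0,E_j(x)-2R_j\}$ and $\Psi_j=\int\psi_j\,dP$. We use the fact that any $t$ cubes have expected unsampled mass at most $t/m$, because $\pi(1-\pi)^m\le1/m$ for $0\le\pi\le1$. At level 1, the error is at most $R_1$ on a sampled cube and at most 1 elsewhere. Hence $\Psi_1\le t/m\le\alpha\epsilon$.

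Let $j\ge2$. For an input $x$, let $x'$ be the example that wrote its level-$j$ location, if there is one. If $x'$ lies in the cube of $x$, then $g_j(x)=f(x')$ and $\Delta_j(x)\le R_j$. Otherwise we say that $x$ *misses*, and

$$\Delta_j(x)\le\Delta_{j-1}(x)+\Delta_{j-1}(x').$$

Here and below, terms involving $x'$ are zero if there is no writer. The hash function and the examples of level $j$ are independent of $g_{j-1}$. Therefore

$$E_j(x)\le R_j+4R_{j-1}\mathbf{Pr}(x\text{ misses})+\psi_{j-1}(x)+\mathbf E[\psi_{j-1}(x')].\tag{2}$$

Suppose that $x$ is drawn independently from $P$. Given the hash function, the location of $x$, and the event that this location is written, $x$ and $x'$ are independent draws from $P$ conditioned on the same receptive field. So $(x,x')$ is exchangeable on the event that $x'$ exists. In particular, the last term of (2) has mean at most $\Psi_{j-1}$.

By (1), for $z\ge R_j$ we have $J_j(z)/t\le(\alpha z/R_{j-1})^k$. The probability that a given cube collides with another cube within distance $z$ of $\mathcal U$ is thus at most

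$$\min\{1,J_j(z)/t\}\le \alpha z/R_{j-1}.\tag{3}$$

We divide the misses into three kinds.

(a) *The writer is in another cube and $\rho(x')\le R_j$.* For every fixed $x$, this has probability at most $\alpha/b\le1/(4b)$ by (3). It contributes at most $R_j$ to (2).

(b) *The writer is in another cube and $\rho(x')>R_j$.* Let $x$ be drawn from $P$. By exchangeability, this is at most twice as likely as the event that the cubes differ, $\rho(x')\le\rho(x)$, and $\rho(x)>R_j$. Applying (3) with $z=\rho(x)$ and averaging, we find that kind (b) has probability at most $2\alpha\epsilon/R_{j-1}$.

(c) *There is no writer.* Let $x$ be drawn from $P$. By Markov's inequality, $\rho(x)>R_{j-1}/\alpha$ with probability at most $\alpha\epsilon/R_{j-1}$. The other inputs lie in $J_j(R_{j-1}/\alpha)\le t$ cubes, whose expected unsampled mass is at most $\alpha\epsilon$. Since $R_{j-1}\le1$, kind (c) has probability at most $2\alpha\epsilon/R_{j-1}$.

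Subtracting $2R_j$ in (2), taking positive parts, and integrating gives

$$\Psi_j\le2\Psi_{j-1}+16\alpha\epsilon .$$

Hence $\Psi_r\le16\alpha\epsilon\,2^r=2\epsilon$, and the expected error is at most $2R_r+\Psi_r\le4\epsilon$. □

### 4.3 LARGE ORDER

The constant in Theorem 1 is exponential in $r$. We can make it linear by giving priority to the cubes nearest to $\mathcal U$. We first show that good contents exist and then show how to learn them.

**Lemma 2** *Let $t=24Q(10b)^k$. There are contents $\mathcal Z^*$, depending on the hash functions, such that $E_r(x)\le2(\rho(x)+\epsilon)$ for every $x$, and $\mathbf E\sum_a|\mathcal Z^*(a)|^2\le s$.*

*Proof:* Call every cube of level 1 *active*. Call a cube of level $j\ge2$ active if it is within distance $R_{j-1}$ of $\mathcal U$. The parent of an active cube is active. Order the active cubes of each level by their distance from $\mathcal U$, breaking ties in a fixed way, and fix a point $x_K\in K\cap X$ in each cube $K$.

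Fill the tables from coarse to fine. A location of level $j$ is *owned* by the first active cube $K$ that maps to it, and holds $f(x_K)-g_{j-1}(x_K)$. A location with no owner holds zero. By (1), for $z\le R_{j-1}$,

$$\frac{J_j(z)}t\le\frac1{24}\left(\frac{z+R_j}{2R_{j-1}}\right)^k\le\frac{z+R_j}{48R_{j-1}}\le\frac1{24}.\tag{4}$$

We prove by induction on $j$ that

$$E_j(x)\le\begin{cases}R_j+(\rho(x)+R_j)/4&\text{if the level-}j\text{ cube of }x\text{ is active},\\ 2\rho(x)&\text{otherwise.}\end{cases}\tag{5}$$

Both bounds are at most $2(\rho(x)+R_j)$, so (5) implies the first claim. It holds for $j=1$ because $\Delta_1\le R_1$. Let $j\ge2$. Every point of an active level-$j$ cube has $\rho\le2R_{j-1}$, and so has $E_{j-1}\le6R_{j-1}$ by induction.

Suppose that the cube of $x$ is active. If it owns its location, then $\Delta_j(x)\le R_j$. If an earlier cube $K$ is the owner, then $\Delta_j(x)\le\Delta_{j-1}(x)+\Delta_{j-1}(x_K)$. There are at most $J_j(\min\{\rho(x),R_{j-1}\})$ earlier cubes. Each collides with the cube of $x$ with probability at most $1/t$, independently of $g_{j-1}$. By (4),

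$$E_j(x)\le R_j+\frac{\rho(x)+R_j}{48R_{j-1}}\cdot12R_{j-1},$$

which is the first case of (5).

Suppose that the cube of $x$ is inactive. Summing over the active cubes that may collide with it gives $E_j(x)\le E_{j-1}(x)+R_{j-1}/4$. Let $i<j$ be the last level at which the cube of $x$ is active. Then $\rho(x)>R_i$, and since $b\ge2$,

$$E_j(x)\le R_i+\frac{\rho(x)+R_i}4+\frac{R_i}2\le2\rho(x).$$

This proves (5).

For the second claim, we show that $\mathbf E[\Delta_j(x)^2]\le1$ on active cubes of level $j$. This is clear for $j=1$. For $j\ge2$, the same sum over earlier cubes bounds the second moment by $R_j^2+4/24\le1$. Also $\Delta_0\le1$. Thus the value that any active cube would write has second moment at most 1, and each level has at most $t$ active cubes. □

These contents depend on $\mathcal U$, but an error-correction rule in the style of Albus [1] competes with them without knowing $\mathcal U$.

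**Algorithm *ME*** (multi-resolution hashing with error correction):

1. Let $t=24Q(10b)^k$ and $m=\lceil rs/\epsilon^2\rceil$. Set all contents to zero, and choose $\tau$ uniformly from $\{0,\dots,m-1\}$.
2. For each of $\tau$ fresh examples, compute $v=f(x)-g_r(x)$. If $v\ne0$, add $\epsilon v/(r|v|)$ to each location activated by $x$.

**Theorem 2** *For all $k$ and $r$, there is a 4-adequate additive system of order $r$ and size*

$$s\le24\cdot20^k\,r\,Q^{1-1/r}N^{1/r}.$$

*Algorithm ME trains it to expected error at most $5\epsilon$.*

*Proof:* Adequacy follows by integrating the bound of Lemma 2. Algorithm ME is stochastic subgradient descent with step $\mu=\epsilon/r$ on a convex loss whose subgradients have squared norm at most $r$. For fixed hash functions, the standard regret bound (Zinkevich [21]) shows that a uniformly chosen iterate has expected error at most

$$\mathbf{er}_P(g_{\mathcal Z^*})+\frac{\sum_a|\mathcal Z^*(a)|^2}{2\mu m}+\frac{\mu r}2 .$$

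By Lemma 2, the expectation of this quantity is at most $4\epsilon+\epsilon/2+\epsilon/2$. □

## 5 LOWER BOUNDS FOR OBLIVIOUS SYSTEMS

The main point of this section is that $r$ probes into a small memory cannot serve $r+1$ widely separated scales. We prove this on a forest and then embed the forest in $X$.

### 5.1 TESTS ON A FOREST

Let $B$ divide $q$. Consider a forest with $q$ roots at depth 0, in which every node of depth less than $T$ has $B$ children. The inputs are the leaves, which have depth $T$.

**Definition 4** The *test at depth $i$* chooses $q$ nodes of depth $i$ as follows. For $i=0$ it takes all the roots. For $i\ge1$ it takes all the children of a uniformly random set of $q/B$ nodes of depth $i-1$. The chosen nodes receive independent uniform signs, which are inherited by the leaves below them.

The *test error* is the minimum, over $\mathcal Z$, of the fraction of these leaves at which $g_{\mathcal Z}$ has the wrong sign. An oblivious system *passes with error $\eta$* if its expected test error is at most $\eta$ at each depth $0,\dots,T$.

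When $T=0$ and $\eta\le1/8$, Lemma 1 shows that a passing system of capacity $w$ has

$$s\ge q/(80w).\tag{6}$$

### 5.2 ELIMINATING PROBES

The next lemma is easiest to read with $n=1$ and $T=r$. Larger values of $n$ are needed only when $N>Q^{r+1}$.

**Lemma 3** *Suppose that an oblivious system of size $s$, order $r$, and capacity $w$ passes with error $\eta>0$. If $n$ is a positive integer with $(T+1)(1-7\eta)>rn$, then*

$$s>\frac{\eta q}{40w}\left(\frac{\eta\,nB}{40e\,w\,r\,T\ln(1/\eta)}\right)^n .$$

*Proof:* Put $\theta=40wr/\eta$ and $p=(\theta/B)\ln(1/\eta)$. Suppose that the conclusion fails, that is,

$$s\,(eTp/n)^n\le\eta q/(40w).\tag{7}$$

After drawing the system, we run an auxiliary random process that is independent of the tests. It gives each node a *representative*, which is a leaf below that node. It also keeps a counter, initially zero, for each location. A location is *published* once its counter reaches $n$.

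*The process.* Each leaf represents itself. Rounds are run for $i=T,T-1,\dots,1$. At the start of round $i$, the nodes of depth $i$ have representatives.

Let $v$ be a node of depth $i-1$. A location is *heavy for $v$* if it is activated by the representatives of more than $\theta$ children of $v$. At most $rB/\theta$ locations are heavy for $v$. A child of $v$ is *closed* if every location activated by its representative is published or heavy for $v$. Otherwise the child is *open*.

Each open child nominates one location that its representative activates and that is neither published nor heavy for $v$. Each closed child nominates a private dummy location. Let $\nu_a\le\theta$ be the number of children of $v$ that nominate $a$.

Now draw a fresh exponential variable $\xi_a$ of mean 1 for each real or dummy location, independently. All nodes $v$ use the same variables in this round. Node $v$ finds the location $a^*$ that minimizes $\xi_a/\nu_a$ among those nominated by its children. It selects uniformly one of the children that nominated $a^*$, and adopts that child's representative. Finally, every location with $\xi_a\le p$ has its counter increased by one.

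The process has three properties.

(i) Given the past, $a^*=a$ with probability $\nu_a/B$, so the selected child is uniform. By induction, given the system, the representative of each node is uniform among the leaves below it.

(ii) The minimum of $\xi_a/\nu_a$ is exponential with rate $B$. Since $\nu_{a^*}\le\theta$, we have $\mathbf{Pr}(\xi_{a^*}>p)\le e^{-Bp/\theta}=\eta$.

(iii) A counter increases with probability at most $p$ in each round, independently of the other rounds. So a location is ever published with probability at most $\binom Tnp^n\le(eTp/n)^n$. By (7), the expected number of published locations is at most $\eta q/(40w)$.

*Few nodes are closed.* After the last round, call a root closed if its representative activates only published locations. Let $\chi_i$ be the probability that a uniformly random node of depth $i$ is closed. We claim that $\chi_i\le6\eta$ for all $i$.

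Run the test at depth $i$. Choose contents that attain the test error, using only the system and the test. By (i), the expected number of chosen nodes whose representatives get the wrong sign is at most $\eta q$.

Let $W$ consist of all published locations and, if $i\ge1$, all locations that are heavy for one of the $q/B$ parents used by the test. By (iii),

$$\mathbf E|W|\le\frac{\eta q}{40w}+\frac qB\cdot\frac{rB}\theta=\frac{\eta q}{20w}.$$

The representatives of the closed chosen nodes are distinct inputs that activate only locations in $W$. Their expected number is $\chi_iq$. Given the system, the process, and the chosen nodes, their signs are independent and uniform. Lemma 1 therefore gives

$$\eta q\ge\frac{\chi_iq}4-10w\,\mathbf E|W|\ge\frac{\chi_iq}4-\frac{\eta q}2 .$$

This proves the claim.

*Open nodes make progress.* Define the *deficit* of an input $x$ to be

$$\sum_{a\in\gamma(x)}\max\{0,\;n-\mathrm{counter}(a)\}.$$

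Let $\phi_i$ be the expected deficit, after $T-i$ rounds, of the representative of a uniformly random node of depth $i$. Then $\phi_T\le rn$.

Deficits never increase. If the child selected in a round is open and $\xi_{a^*}\le p$, then the deficit of its representative drops by at least one. By (i) and (ii),

$$\phi_{i-1}\le\phi_i-(1-\chi_i-\eta)\le\phi_i-(1-7\eta).$$

The representative of a root that is not closed has deficit at least one, so $\phi_0\ge1-6\eta$. Adding these inequalities gives $rn\ge(T+1)(1-7\eta)$, contrary to the hypothesis. □

### 5.3 FROM TESTS TO SKEWED DISTRIBUTIONS

A coarse test involves large clusters. We give them so little mass that the average distance to a center is still at most $\epsilon$. This is where skewness enters.

**Lemma 4** *Let $0<\eta\le1$ and $A=16C/\eta$. Suppose that $q\le Q$ and $qB^TA^{k(T+1)}\le N$. Then the leaves of the forest can be placed in $X$ so that every $C$-adequate system passes with error $\eta$.*

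*Proof:* By comparing volumes, the unit ball contains $M$ points at mutual distances at least $M^{-1/k}$, for every $M$. Choose such sets $\{u_1,\dots,u_q\}$ and $\{v_1,\dots,v_B\}$. Define

$$z_0=\tfrac12,\quad\delta_0=z_0q^{-1/k},\qquad z_i=\delta_{i-1}/A,\quad\delta_i=z_iB^{-1/k}\quad(i\ge1).$$

Place the node with address $(j_0,\dots,j_i)$ at $z_0u_{j_0}+z_1v_{j_1}+\dots+z_iv_{j_i}$.

Since $A\ge16$, all nodes lie in $X$, and every descendant of a node of depth $i$ is within distance $2\delta_i/A$ of it. If two nodes of depth $i$ have addresses that first differ in position $h\le i$, their distance is at least $\delta_h-4\delta_h/A\ge\delta_i/2$. The hypothesis on $N$ says that $2\delta_T/A\ge\epsilon$.

Consider an outcome of the test at depth $i$, with chosen set $\mathcal U$ and signs $\sigma_u$. Define

$$f(x)=\sum_{u\in\mathcal U}\sigma_u\max\{0,\;\delta_i/4-|x-u|\}.$$

The terms are nonzero on disjoint open balls, so $f$ is a target. Let $\lambda=\epsilon A/(2\delta_i)\le1$. Let $P$ spread mass $\lambda$ uniformly over the leaves below $\mathcal U$ and put the remaining mass on one point of $\mathcal U$. The mean distance to $\mathcal U$ is at most $2\lambda\delta_i/A=\epsilon$, so the quantization number of $P$ is at most $Q$.

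At a leaf $x$ below $u$ we have $\sigma_uf(x)\ge\delta_i/4-2\delta_i/A\ge\delta_i/8$. Hence, for all contents, $\mathbf{er}_P(g_{\mathcal Z})$ is at least $\lambda\delta_i/8=\epsilon A/16$ times the test error. By adequacy, the expected test error is at most $16C/A=\eta$. □

**Theorem 3** *Let*

$$n=\max\left\{1,\left\lceil\frac{\log(N/Q)}{r\log Q}\right\rceil\right\},\qquad A=128\,C\,(rn+1).$$

*Every $C$-adequate oblivious system of order $r$ and capacity $w$ has size*

$$s\ge\frac{Q^{1-1/r}N^{1/r}}{\left(w^2A^{3k+5}\right)^n}.$$

*Proof:* Take $T=rn$ and $\eta=1/(8(T+1))$. Then $A=16C/\eta$ and $(T+1)(1-7\eta)>rn$. Put $B_0=(N/Q)^{1/T}A^{-2k}$. By the choice of $n$, we have $B_0\le Q$.

Suppose that $B_0\ge1$. Let $B=\lfloor B_0\rfloor\ge B_0/2$ and $q=B\lfloor Q/B\rfloor\ge Q/2$. Lemma 4 applies because $T+1\le2T$. Lemma 3 gives

$$s>\frac{\eta Q}{80w}\left(\frac{\eta}{80e\,wr^2\ln(1/\eta)A^{2k}}\right)^n\left(\frac NQ\right)^{1/r}.$$

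Since $1/\eta\le A/16$ and $r\le A/128$, we have $80/\eta\le5A$ and $80er^2\ln(1/\eta)/\eta\le A^4/5$. The stated bound follows.

Suppose that $B_0<1$, so that $(N/Q)^{1/r}<A^{2kn}$. It then suffices to show $s\ge Q/(160wA^k)$. This is trivial if $Q<A^k$. Otherwise apply Lemma 4 and (6) to a forest of depth 0, with $B=1$ and $q=\lfloor Q/A^k\rfloor$. □

### 5.4 SUMMARY

If $Q\ge N^\zeta$ for a fixed $\zeta>0$, then $n\le\lceil1/\zeta\rceil$, and the denominator in Theorem 3 is polynomial in $r$. Theorems 2 and 3 thus give our main result, which Table 1 compares with the methods of [11].

**Theorem 4** *Fix $k$, $w$, $C\ge4$, and $\zeta>0$, and let $N^\zeta\le Q\le N$. The least size of a $C$-adequate oblivious system of order $r$ and capacity $w$ is*

$$Q^{1-1/r}N^{1/r}$$

*up to a factor $(2r)^{O(1)}$. In particular, it is $\Theta(Q^{1-1/r}N^{1/r})$ for every fixed $r$.*

**Corollary 1** *If in addition $Q\le N^{1-\zeta}$, then size $Q(\log N)^{O(1)}$ is attainable if and only if the permitted order is $\Omega(\log N/\log\log N)$.*

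*Proof:* For $r\le\log N$, the factor $(2r)^{O(1)}$ is polylogarithmic. So the condition is $(N/Q)^{1/r}=(\log N)^{O(1)}$, and $\log(N/Q)=\Theta(\log N)$. Permitting a larger order cannot increase the least size. □

| Method | Encoder | Order | Size |
|---|---|---|---|
| Covering [11] | oblivious | 1 | $\Theta(N)$ |
| Optimal clustering [11] | fitted to the data | 1 | $Q$ |
| Algorithm MW | oblivious | fixed $r$ | $O(Q^{1-1/r}N^{1/r})$ |
| Algorithm ME | oblivious | any $r$ | $O(rQ^{1-1/r}N^{1/r})$ |
| Any method of constant capacity | oblivious | fixed $r$ | $\Omega(Q^{1-1/r}N^{1/r})$ |

Table 1: Memory size for error $O(\epsilon)$ in fixed dimension, when $Q\ge N^{\Omega(1)}$.

## 6 HIGH-DIMENSIONAL INPUTS

When $k$ is large, a random projection removes the dimension from the size. The order then controls the exponent of $Q$.

**Theorem 5** *Fix $C\ge7$. Suppose that $k\ge\log_2Q$, $\epsilon\le1/(448C)$, and $10^4wr^2\le\sqrt Q$. The least size of a $C$-adequate oblivious system of order $r$ and capacity $w$ is*

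$$Q^{\Theta(1+\log(1/\epsilon)/r)},$$

*with constants depending only on $C$.*

*Proof:* For the upper bound, we first note a version of Lemma 2 on all of $\Re^d$. Take $R_j=b^{-j}$ with $b=\max\{2,\lceil\epsilon^{-1/r}\rceil\}$, and treat level 1 like the other hashed levels. Regard the whole space as one active cube of level 0. For a 1-Lipschitz function bounded by 1 we have $\Delta_0\le R_0$, so the induction (5) starts at $j=0$ and is otherwise unchanged. The size is at most $24rQ(20\epsilon^{-1/r})^d$.

Let $G$ be a $d\times k$ matrix of independent centered Gaussians of variance $1/d$, and apply this encoder to $Gx$. With $\mathcal U$ as in Section 4.1, let $\Lambda$ be the maximum of 1 and the ratios $|u-u'|/|Gu-Gu'|$ over distinct $u,u'\in\mathcal U$. The chi-square tail bound (Dasgupta and Gupta [5]) gives

$$\mathbf{Pr}(\Lambda>\tau)\le Q^2\bigl(\tau^{-2}e^{1-\tau^{-2}}\bigr)^{d/2}\qquad(\tau>1).$$

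For $\tau\ge1.1$ this is at most $Q^2\tau^{-cd}$, with an absolute constant $c>0$. Hence $\mathbf E\Lambda^2\le1.2^2$ for a suitable $d=O(\log Q)$.

By Kirszbraun's theorem (see Federer [6]), the map $Gu\mapsto f(u)$ extends to a $\Lambda$-Lipschitz function $F$ on $\Re^d$. After projection onto $Y$ we may assume $|F|\le1$. Apply the version of Lemma 2 to $F/\Lambda$ with centers $G\mathcal U$, and multiply the contents by $\Lambda$. If $u$ is the center nearest to $x$, then the expected error at $x$, given $G$, is at most

$$2\Lambda(|Gx-Gu|+\epsilon)+\Lambda|Gx-Gu|+|x-u|.$$

By the Cauchy–Schwarz inequality, its expectation over $G$ is at most $4.6\rho(x)+2.4\epsilon$. The system is therefore 7-adequate. Since $r\le Q$, it has the required size.

For the lower bound, take $\eta=1/14$, $A=224C$, $q=B=Q$, and

$$n=\left\lfloor\frac{\log(1/\epsilon)}{3r\log(2A)}\right\rfloor,\qquad T=2rn .$$

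Then $(2A)^{T+1}\le1/\epsilon$ and $Q\le2^k$, so Lemma 4 applies. Lemma 3, or (6) if $n=0$, gives

$$s\ge\frac Q{560w}\left(\frac Q{10^4wr^2}\right)^n\ge Q^{(n+1)/2}.\qquad\square$$

In this range, an oblivious system can have size polynomial in $Q$ exactly when its order is $\Omega(\log(1/\epsilon))$.

## 7 NONADAPTIVE PREDECESSOR SEARCH

In the *colored predecessor problem*, we store at most $Q$ keys from $\{1,\dots,u\}$, each with a sign, in $s$ words of $w\ge\log_2u$ bits. A query $x$ asks for the sign of the largest key not exceeding $x$. A randomized *nonadaptive* structure has free access to a shared random string, and the $r$ addresses that it probes depend only on $x$ and this string. Dictionaries need only two probes in this model [17]. Predecessor search needs many more.

**Theorem 6** *Let $10^8w^6\le Q\le u$ and $s\ge Q$. A randomized nonadaptive structure that answers each query correctly with probability at least $13/14$ needs*

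$$r=\Omega\!\left(\frac{\log(u/Q)}{\log(sw/Q)}\right)$$

*probes.*

*Proof:* We may assume $r\le w$. Put

$$B=(10^4wr^2)^2\le Q,\quad q=B\lfloor Q/B\rfloor,\quad n=\left\lfloor\frac{\log(u/Q)}{2r\log B}\right\rfloor,\quad T=2rn.$$

Number the $qB^T\le u$ leaves from left to right. Given an outcome of a test, store the leftmost leaf of each chosen node, with that node's sign. The structure then passes with error $1/14$, and it has capacity $w$. Lemma 3 gives $s\ge QB^{n/2}/(1120w)$, an inequality that is trivial if $n=0$. Hence

$$\log(u/Q)<2r(n+1)\log B\le2r\bigl(2\log(1120sw/Q)+\log B\bigr),$$

and $\log B=O(\log w)$. □

For $s\ge Qw^2$, this bound is matched by the standard trie with $Q$ roots, fan-out $\Theta(s/(Qw))$, and one cuckoo hash table per level, all probed at once.

## 8 CONCLUSIONS

Hashing can take advantage of skewness, and the order of the system determines how far. With $r$ activated locations, the overhead relative to clustering is the $r$th root of $N/Q$. A hierarchy of hashed grids attains this overhead. For fixed dimension and order and $Q\ge N^{\Omega(1)}$, no other receptive fields and no decoder of constant capacity improve it by more than a constant factor.

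Our bounds leave a gap polynomial in $r$ when the order grows, and a larger gap when $Q=N^{o(1)}$. Some loss for very small $Q$ is unavoidable, since the projection of Section 6 replaces $k$ by $O(\log Q)$. We have not tried to optimize the sample sizes.

The lower bound also requires that addresses not depend on the memory contents. It therefore does not cover collision chains or the tree-structured systems of [11]. It would be interesting to find the exact size for systems that read their locations in a small number of adaptive rounds.
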